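# How Much Can Three-Valued Causes Conceal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a causal tree with binary hidden causes, a variable that depends on the leaves at all depends on a single leaf. With four-valued causes, it can be a function of $n$ leaves and yet be independent of every $n-1$ of them. This paper examines the intermediate case. Suppose that every hidden cause has at most three values, and that a binary variable is exactly independent of every set of fewer than $r$ leaves. We prove that its effect on all $n$ leaves, measured in total variation, is at most $2^{1-r^2/n}$. The topology and the conditional probabilities are arbitrary, and the bound is attained when $r=n$. Thus a dependence of fixed strength always appears in some set of $O(\sqrt n)$ leaves. An explicit tree shows that $\Omega(n^{0.315})$ leaves may be needed. The exact exponent remains open.

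## 1. Introduction: Small Tests and the Values of a Cause

Consider two witnesses who are asked a yes-or-no question. If they have conferred, they give a common answer, chosen at random. If they have not, each guesses independently. Neither answer alone tells us whether they conferred, but the pair carries some evidence. The hidden state of affairs has three values: agreed on yes, agreed on no, and no agreement.

Binary hidden causes cannot conceal a dependence in this way. Pearl and Tarsi (1986) showed that a tree of such causes can be assembled from pairwise correlations, with its parameters read from triplets. They point out that causes with more values make the parameters harder to determine. The witnesses raise a more basic question: *how many leaves must be examined together before a dependence can be seen at all?*

Triplets suffice for reconstruction when all nodes have the same number of values and the links satisfy nonsingularity conditions (Chang, 1996). Without such conditions, four values are enough to encode a parity, which no proper subset of the leaves can detect (Mossel, 2001; Mossel and Roch, 2006). A single three-valued cause cannot produce a parity of three bits (see Seigal and Montúfar, 2018), but a tree of such causes can conceal a good deal. Mossel (2001) found a three-state chain with zero second eigenvalue whose root can be estimated from the leaves of a sufficiently wide tree. Koehler and Mossel (2022) showed that in such trees the root is independent of every set of $n^c$ leaves, for some $c>0$.

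These results leave open whether many three-valued causes, working together, can imitate a parity. We know of no earlier general upper bound below the trivial one of $n$ leaves. We show that a dependence of strength $t$ always appears in a set of at most

$$\sqrt{n\log_2(2/t)}$$

leaves. In particular, a dependence concealed from all sets of up to $\varepsilon n$ leaves, for fixed $\varepsilon>0$, is exponentially weak.

The proof borrows two standard devices: the comparison of a channel with an erasure channel (see Polyanskiy and Wu, 2017), and the quadratic program that defines extremal length (Duffin, 1962). A bound of similar shape, for marginals of exchangeable distributions, was obtained by polynomial approximation by Bogdanov *et al.* (2019).

Section 2 defines strength and order. Section 3 treats trees in which every hidden cause depends on the root but no single leaf does, and bounds their strength in terms of pairs. Section 4 extends this to arbitrary three-valued trees. Section 5 gives the constructions, and Section 6 discusses the limits of the results.

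## 2. Problem Definition and Nomenclature

Consider a finite rooted tree with a binary root $z$ and leaves $x_1,\dots,x_n$. The other nodes are *hidden causes*. Each node other than $z$ draws its value, independently, from a stochastic matrix whose rows are indexed by the values of its father. The tree is *$\lambda$-valued* if every hidden cause has at most $\lambda$ values. Leaves may have any finite number of values, degrees and depth are unrestricted, and the matrices may be singular. A causal tree can be rooted anywhere, so $z$ may be a visible variable.

Write $\|\mu\|=\frac12\sum_x|\mu(x)|$. Let $P_0,P_1$ be the distributions of the leaves given $z=0,1$. The *strength* of the tree is

$$t=\|P_0-P_1\|.$$

A set of nodes *reveals* $z$ if its distributions given $z=0$ and $z=1$ differ. When $t>0$, the *order* $r$ is the least size of a revealing set of leaves.

If $\lambda=2$ and $t>0$, then $r=1$. Indeed, suppose that no leaf reveals $z$, and take the first nonrevealing node on each path from the root. Its father is binary and reveals $z$, so the matrix between them has equal rows. Every path is therefore cut, and $t=0$.

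If $\lambda=4$, we can have $t=1$ and $r=n$. Let a cause hold a uniformly random pair of bits whose sum modulo 2 is $z$, pass one bit to each of two sons, and repeat.

For $\lambda=3$ the bound will be expressed by the function

$$\varphi(u)=\min\{1,\;u,\;2^{1-1/u}\}=\begin{cases}2^{1-1/u},&0<u\le\frac12,\\ u,&\frac12\le u\le1,\\ 1,&u\ge1,\end{cases}\tag{1}$$

with $\varphi(0)=0$. This function is nondecreasing. Differentiation shows that $\varphi(u)/u$ is also nondecreasing on $(0,1]$, so

$$\varphi(mu)\le m\,\varphi(u)\qquad\text{for } m,u\in[0,1].\tag{2}$$

## 3. Causes That Act through Pairs

By adding unused values, give $z$ and every hidden cause exactly three values. Conditional probabilities always refer to the given matrices, so they are defined for unused values too.

Let $w$ be the root or a cause that reveals $z$. Let $\mu_w$ be the difference of its two conditional distributions, scaled so that $\|\mu_w\|=1$. On three points, either the positive or the negative part of $\mu_w$ sits on a single point. After naming the values $a,b,c$ and possibly changing sign, we have

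$$\mu_w=\delta_a-s\,\delta_b-(1-s)\,\delta_c,\qquad 0\le s\le1.\tag{3}$$

The functions annihilated by $\mu_w$ are spanned by the constants and by $g_w$, where

$$g_w(a)=s,\qquad g_w(b)=1,\qquad g_w(c)=0.$$

A *marker* of $w$ is a bit that equals 1 with probability $g_w(w)$, drawn independently of everything else given $w$. A single marker does not reveal $z$.

Let $K$ be any channel with input $w$ such that $\mu_wK=0$. By (3), its rows satisfy

$$K_a=sK_b+(1-s)K_c.\tag{4}$$

Thus *$K$ can be simulated from a marker*: use $K_b$ if the marker is 1, and $K_c$ otherwise.

Call a three-valued tree a *screen* if its leaves are binary, no single leaf reveals $z$, and every hidden cause reveals $z$. Its *pair graph* joins two leaves when together they reveal $z$. This graph controls the strength of the entire screen (see Appendix I for the proof).

**Theorem 1.** *Assign weights $\omega_i\ge0$ to the leaves of a screen, so that $\omega_i+\omega_j\ge\frac12$ on every edge of its pair graph. Then the strength of the screen is at most $\sum_i\omega_i$.*

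In particular, the strength is zero if the graph has no edges, at most $\frac12$ if its edges form a star, and at most $\frac34$ if they form a triangle.

## 4. A Bound for Arbitrary Trees

We now show, by induction on $n$, that every three-valued tree with $t>0$ satisfies $t\le\varphi(n/r^2)$. For $r=1$ the bound equals 1. Assume $r\ge2$, so that no single leaf reveals $z$.

*Cutting the tree.* On each path from the root, take the first node that does not reveal $z$. The matrix leading into it satisfies (4), so we may insert a marker on that link without changing the distribution. Call these markers $y_1,\dots,y_k$. The part of the tree above them is a screen with leaves $y_1,\dots,y_k$.

Each $y_i$ is also the root of a three-valued tree, with $n_i$ leaves and strength $t_i$. We have $k\ge2$, since $k=1$ would give $t=0$. Hence $n_i<n$. A subtree with $t_i=0$ produces leaves independent of all else, and we discard it. Let $r_i$ be the orders of the remaining subtrees. By induction,

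$$t_i\le\varphi(\kappa_i),\qquad \kappa_i=n_i/r_i^2.\tag{5}$$

Let $G$ be the pair graph on the remaining markers. Choose a function $h_i$ of $r_i$ leaves below $y_i$ such that $E[h_i\mid y_i]=\alpha_i+\beta_iy_i$ with $\beta_i\ne0$. When $z$ changes, $E[h_ih_j\mid z]$ changes by $\beta_i\beta_j$ times the change in $E[y_iy_j\mid z]$. The latter is nonzero on an edge of $G$. Therefore

$$r_i+r_j\ge r\qquad\text{for } ij\in G.\tag{6}$$

*Erasing subtrees.* Given $y_i$, the leaves below it can be generated as follows. With probability $1-t_i$, use a distribution that ignores $y_i$. With probability $t_i$, consult $y_i$. Let $A$ be the random set of markers consulted. It contains each $i$ independently with probability $t_i$, and is independent of the screen. The leaves are generated from $A$ and $(y_i)_{i\in A}$, so

$$t\le E\,[t(A)],\tag{7}$$

where $t(A)$ is the strength of the screen restricted to $A$. The pair graph of that screen is the induced graph $G[A]$. Since $t>0$, Theorem 1 shows that $G$ has an edge.

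*Choosing weights.* Let $\xi$ attain

$$\kappa=\min\Big\{\sum_i\kappa_i\xi_i^2\;:\;\xi_i+\xi_j\ge1\text{ for all } ij\in G\Big\}.\tag{8}$$

By (6), the vector $(r_i/r)$ is feasible. Hence $0<\kappa\le n/r^2$, and it suffices to prove $t\le\varphi(\kappa)$.

On every edge, $\xi_i^2+\xi_j^2\ge\frac12$. Theorem 1, together with (5) and (7), gives

$$t\le\sum_it_i\xi_i^2\le\kappa.$$

This settles the case $\kappa\ge\frac12$. From now on assume $L=1/\kappa>2$.

The optimality conditions for (8) supply multipliers $\nu_e\ge0$, supported on edges with $\xi_i+\xi_j=1$, such that $\kappa_i\xi_i=\sum_{e\ni i}\nu_e$. Multiplying by $\xi_i$ and summing gives $\sum_e\nu_e=\kappa$. Thus

$$m_i=L\kappa_i\xi_i$$

is the probability that $i$ lies on an edge drawn from the distribution $(L\nu_e)$. In particular, $0\le m_i\le1$ and $\sum_im_i=2$.

Put $\omega_i=\frac12$, $\frac14$ or $0$ according as $\xi_i$ is greater than, equal to, or less than $\frac12$. Then $\omega_i+\omega_j\ge\frac12$ on all edges, with equality on the support of $\nu$. Consequently

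$$\sum_i\omega_im_i=\tfrac12.\tag{9}$$

Apply Theorem 1 to $G[A]$ with these weights, giving weight zero to its isolated vertices. By (7),

$$t\le\sum_i\omega_it_i\Pi_i,\qquad \Pi_i=1-\prod_{j:\,ij\in G}(1-t_j).\tag{10}$$

We claim that

$$t_i\Pi_i\le m_i\,2^{2-L}\qquad\text{whenever }\omega_i>0.\tag{11}$$

Set $X=L\xi_i$ and $Y=L-X$. Then $X\ge1$, $X\ge Y$, and $t_i\le\varphi(m_i/X)$. If $Y\le1$, then (2) gives

$$t_i\le m_i2^{1-X}\le m_i2^{2-L}.$$

If $Y>1$, every neighbor $j$ has $L\xi_j\ge Y$, so $t_j\le\varphi(m_j/Y)$. The neighbors also satisfy $\sum_jm_j\le2-m_i$. In this case (11) follows from the elementary lemma of Appendix II.

Combining (9)–(11) yields $t\le2^{1-L}=\varphi(\kappa)$. The induction is complete, and we have proved:

**Theorem 2.** *A three-valued tree with $n$ leaves, strength $t>0$, and order $r$ satisfies*

$$t\le\min\Big\{\frac n{r^2},\;2^{\,1-r^2/n}\Big\}.$$

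The theorem also applies to the dependence between two parts of a tree.

**Corollary 1.** *In a causal tree whose hidden causes have at most three values, divide the branches at a cause $w$ into two groups, with leaf sets $B$ and $C$ of size at most $n$ each. Suppose that every set of fewer than $r$ leaves of $B$ is independent of every set of fewer than $r$ leaves of $C$. Then*

$$\|P_{B\cup C}-P_B\otimes P_C\|\le\varphi(n/r^2).$$

*Proof.* Let $\pi$ be the distribution of $w$, and let $K_B,K_C$ be the channels from $w$ to the two sides. The mean-zero functions in $L^2(\pi)$ form a space of dimension at most 2. Let $U_B$ be the subspace spanned by the functions $E[h\mid w]-Eh$, where $h$ depends on fewer than $r$ leaves of $B$. Define $U_C$ likewise.

By hypothesis $U_B\perp U_C$. Hence the mean-zero functions have an orthonormal basis in which each member $f$ is orthogonal to $U_B$ or to $U_C$. In this basis,

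$$P_{B\cup C}-P_B\otimes P_C=\sum_f(\pi f)K_B\otimes(\pi f)K_C.$$

Each signed measure $\pi f$ has total mass zero and $\ell_1$ norm at most 1. Suppose $f\perp U_B$. Use the normalized positive and negative parts of $\pi f$ as the two distributions of $w$ given a new binary root. No set of fewer than $r$ leaves of $B$ reveals that root. By Theorem 2, $(\pi f)K_B$ has $\ell_1$ norm at most $\varphi(n/r^2)$. The case $f\perp U_C$ is symmetric. There are at most two terms, so the sum has $\ell_1$ norm at most $2\varphi(n/r^2)$. ∎

For the chains considered by Mossel (2001), Theorem 2 rules out reconstruction on narrow trees.

**Corollary 2.** *Let every link of the complete $d$-ary tree of depth $h\ge1$ carry the same $3\times3$ stochastic matrix $M$, with eigenvalues $1,0,0$. The leaf distributions given any two values of the root are within $2^{1-4^{h-1}/d^h}$ in total variation. For $d=2,3$ this tends to zero doubly exponentially in $h$.*

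*Proof.* The function $M^2f$ is constant for every $f$. To compute the conditional expectation of a product of functions of single leaves, let each internal node multiply the functions received from its sons, apply $M$, and pass the result upward. Each received function lies in the range of $M$. The result is therefore constant unless at least two received functions are nonconstant. A nonconstant function can reach the root only if at least $2^{h-1}$ leaves are involved. Apply Theorem 2. ∎

## 5. Trees That Conceal

Both constructions use the cause from the example of the witnesses. If $z=1$, set $w=a$. If $z=0$, let $w$ be $b$ or $c$ with equal probabilities.

First attach two markers to $w$, and make them the roots of two given trees. If $D_1,D_2$ are the differences of the two leaf distributions in those trees, the new tree has

$$P_0-P_1=\tfrac14\,D_1\otimes D_2.$$

Its order is $r_1+r_2$ and its strength is $t_1t_2/2$. Start with $n$ trees, each consisting of a leaf that copies its root. After $n-1$ such joins we obtain order $n$ and strength $2^{1-n}$.

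To maintain the strength we need redundancy. Let $T_0$ be a leaf that copies its root. Form $T_{h+1}$ by attaching nine copies of $T_h$ to $w$, with their roots set as follows:

- If $w=a$, the nine roots are independent fair bits.
- If $w=b$, the first four are 1 and the last five are 0.
- If $w=c$, the first four are 0 and the last five are 1.

The order of $T_h$ is at least $2^h$, by induction. A set of fewer than $2^{h+1}$ leaves of $T_{h+1}$ contains $2^h$ leaves from at most one copy. Its leaves in the other copies do not depend on their roots. The root of the exceptional copy is a fair bit under either value of $z$. So the set does not reveal $z$.

Say that $T_0$ *fires* if its leaf is 1. Say that $T_{h+1}$ fires if at least one of its first four copies and at least one of its last five copies fire. A tree whose root is 0 never fires. If the root is 1, the probability $p_h$ of firing satisfies

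$$p_0=1,\qquad p_{h+1}=\big(1-(1-p_h/2)^4\big)\big(1-(1-p_h/2)^5\big).$$

Since $(1-0.6^4)(1-0.6^5)>0.8$, we have $p_h\ge0.8$ for every $h$. Finally, let $j$ copies of $T_h$ share one root. The order is still at least $2^h$. When the root is 1, some copy fires with probability at least $1-5^{-j}$. This gives:

**Theorem 3.** *There are three-valued trees with binary leaves having*

(a) *$n$ leaves, order $n$, and strength $2^{1-n}$, for every $n\ge1$;*

(b) *$j\,9^h$ leaves, order at least $2^h$, and strength at least $1-5^{-j}$, for every $j\ge1$ and $h\ge0$.*

Part (a) attains the bound of Theorem 2. Part (b) is an explicit version of the phenomenon found by Mossel (2001) and Koehler and Mossel (2022), with exponent $\log2/\log9>0.315$.

## 6. Conclusions and Open Questions

Fix $0<t_0<1$, and consider the largest order among trees with $n$ leaves and strength at least $t_0$. It is 1 for binary causes and $n$ for causes with four or more values. For three-valued causes it lies between $\Omega(n^{0.315})$ and $O(\sqrt n)$. A dependence that three-valued causes conceal from every proper subset of the leaves has strength at most $2^{1-n}$, and this value is exact.

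Three questions remain. First, we have not determined the exponent at fixed strength. Second, Theorem 2 assumes exact independence. It guarantees a small revealing set, but gives no lower bound on the dependence visible in that set, and hence no sample size. Third, it compares two distributions that share their links. We do not know whether two entirely different three-valued trees must be close whenever they agree on all sets of a suitable sublinear size.

## Appendix I: Proof of Theorem 1

For a channel $K$, define its *spread* by

$$e(K)=1-\sum_x\min_wK(x\mid w).$$

The channel can be run so that it ignores its input with probability $1-e(K)$. Write $K_1\otimes K_2$ for two channels run independently on the same input. The following facts are immediate from the definition:

(S1) $e(MK)\le e(K)$ for stochastic $M$, and $e(K_1\otimes K_2)\le e(K_1)+e(K_2)$.

(S2) If $\|\mu\|=1$, then $\|\mu(K_1\otimes K_2)\|\le e(K_1)+\|\mu K_2\|$.

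(S3) If the rows of $K$ lie on a segment, then $e(K)$ is the distance between the two extreme rows.

Now fix a screen. For a leaf $y_i$ below $w$, the function $E[y_i\mid w]$ is annihilated by $\mu_w$. It therefore has the form $\alpha_i+\beta_ig_w$. Call the leaf *active at $w$* if $\beta_i\ne0$.

Let $w'$ be a cause below $w$. A leaf below $w'$ that is inactive at $w'$ is inactive at $w$. Moreover:

(A) The leaves active at $w'$ are either all active or all inactive at $w$, according as $E[g_{w'}\mid w]$ is nonconstant or constant.

Call $w$ *full* if $0<s<1$ in (3). Suppose the paths to leaves $i,j$ diverge at $w$. The change in $E[y_iy_j\mid z]$ is then a nonzero multiple of

$$\beta_i\beta_j\,\mu_w(g_w^2)=-\beta_i\beta_j\,s(1-s).$$

Hence:

(B) Two leaves are adjacent in the pair graph exactly when their paths diverge at a full node at which both are active.

A *branch at $w$* consists of $w$, a nonempty set of its sons, and all their descendants. Identify it with its channel $K$ from $w$ to its leaves, and put $\sigma(K)=\|\mu_wK\|$. Give its leaves any nonnegative weights satisfying the hypothesis of Theorem 1 on the edges among them. Let $W$ be the total weight. We prove by induction on the size of the branch that

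(i) $\sigma(K)\le W$;

(ii) $e(K)\le W$ if no leaf of the branch is active at $w$.

Theorem 1 is (i) for the whole tree. Note that a branch containing no edge admits zero weights.

*Case 1: the branch has one son $w'$.* If $w'$ is a leaf, then $\sigma(K)=0$, and $e(K)=0$ when that leaf is inactive.

Otherwise $K=MK'$, where $K'$ is the entire branch at $w'$. The measure $\mu_wM$ is a multiple of $\mu_{w'}$ of norm at most 1. Thus $\sigma(K)\le\sigma(K')$, which proves (i).

For (ii), use (S1) if no leaf is active at $w'$. If some leaf is active at $w'$ but none is active at $w$, then $Mg_{w'}$ is constant. Differences of rows of $M$ therefore annihilate both 1 and $g_{w'}$. They are multiples of $\mu_{w'}$ of norm at most 1. By (S3), $e(K)\le\sigma(K')\le W$.

*Case 2: the branch has several sons.* Split it as $K=K_1\otimes K_2$. Statement (ii) follows from (S1). If one of the two parts has no active leaf, (i) follows from (S2). If $w$ is not full, $\mu_w$ is a difference of two point masses, so $\sigma(K)\le\sigma(K_1)+\sigma(K_2)$. If the branch contains two disjoint edges, then $W\ge1\ge\sigma(K)$.

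We may therefore assume that $w$ is full, that both parts have active leaves, and that no two edges are disjoint. By (B), every active leaf of $K_1$ is adjacent to every active leaf of $K_2$. Two possibilities remain.

*Case 2a: neither part contains an edge.* By induction $\sigma(K_1)=\sigma(K_2)=0$, so each part can be simulated from a marker of $w$. Under $\delta_a$, the two markers are independent with mean $s$. Under $s\delta_b+(1-s)\delta_c$, they are equal with mean $s$. Hence

$$\sigma(K)\le2s(1-s)\le\tfrac12\le W.$$

*Case 2b: one part contains an edge.* Say $K_1$ contains the edge $12$. Then $K_2$ contains no edge, and can be simulated from a marker $\eta_3$ of $w$.

Let 3 be an active leaf of $K_2$. Every active leaf of $K_1$ is 1 or 2, since any other would form with 3 an edge disjoint from $12$. By (A) and (B), both 1 and 2 are active at $w$. Thus $123$ is a triangle, and $W\ge\frac34$.

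The other leaves of $K_1$ can be discarded. Consider a branch of $K_1$ hanging off the paths from $w$ to leaves 1 and 2. It contains no edge. Nor does it contain a leaf active at its point of attachment: by (A), such a leaf would be active at $w$, because 1 and 2 are. By (ii), this branch has spread zero, so its leaves are independent of everything else.

Let $w'$ be the node at which the paths to 1 and 2 diverge, possibly $w$ itself. These two leaves can be simulated from two markers $\eta_1,\eta_2$ of $w'$. Given $w=v$, let $Q_v$ be the distribution of this pair. Its probabilities on $11,10,01,00$ are

$$p_v-q_v,\qquad q_v,\qquad q_v,\qquad 1-p_v-q_v,$$

where

$$p_v=E[g_{w'}\mid w=v],\qquad q_v=E[g_{w'}(1-g_{w'})\mid w=v]\in[0,\tfrac14].$$

Two such distributions are at distance

$$|\Delta q|+\max\{|\Delta p|,|\Delta q|\}\le\tfrac14+\max\{|\Delta p|,\tfrac14\}.$$

Since $\mu_w(p)=0$, we have $p_a=sp_b+(1-s)p_c$. It follows that $|p_a-p_b|\le1-s$ and $|p_a-p_c|\le s$. Conditioning on $\eta_3$ now gives

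$$\begin{aligned}\sigma(K)&\le s\|Q_a-Q_b\|+(1-s)\|Q_a-Q_c\|\\&\le\tfrac14+s\max\{1-s,\tfrac14\}+(1-s)\max\{s,\tfrac14\}.\end{aligned}$$

Each of the three terms is at most $\frac14$. Thus $\sigma(K)\le\frac34\le W$. ∎

## Appendix II: An Elementary Inequality

**Lemma.** *Let $X\ge Y\ge1$ and $0<m\le1$. Let $m_j\in[0,1]$ satisfy $\sum_jm_j\le2-m$, and put $\Pi=1-\prod_j\big(1-\varphi(m_j/Y)\big)$. Then*

$$\varphi(m/X)\,\Pi\le m\,2^{2-X-Y}.$$

*Proof.* Put $d=\varphi(1/Y)$. We first establish

$$\Pi\le d\,[1+(1-d)(1-m)],\tag{II1}$$

$$\Pi\le2^{1-Y}[1+(1-m)/9]\qquad\text{if } m\ge\tfrac23.\tag{II2}$$

Both are trivial for $Y=1$, so take $Y>1$. If $h$ is convex and increasing on $[0,1]$ with $h(0)=0$, then

$$\sum_jh(m_j)\le h(1)+h(1-m).$$

By (2), $\varphi(m_j/Y)\le m_jd$. Taking $h(u)=-\ln(1-du)$ gives (II1).

For (II2), take $h(u)=-\ln(1-2^{1-Y/u})$. With $v=Y/u$,

$$h'(u)=\frac{\ln2}{Y}\cdot\frac{v^2}{2^{v-1}-1}.$$

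This decreases in $v$ provided that $v\ln2+2^{2-v}-2>0$. The last expression has its minimum, $2\ln2-1>0$, at $v=2$. So $h$ is convex.

Write $\delta=2^{1-Y}$. If $m=1$, we obtain $\Pi\le\delta$. Otherwise put $k=m/(1-m)\ge2$, and obtain

$$\Pi\le\delta\,[1+(1-\delta)(\delta/2)^k].$$

The maximum of $(1-\delta)\delta^k$ on $[0,1]$ is $(1-m)m^k$. Also $(m/2)^k=2^{-k}(1+1/k)^{-k}\le\frac19$. This proves (II2).

Now define

$$F(X,Y)=2^{X+Y-2}\,\varphi(m/X)\,d\,[1+(1-d)(1-m)].$$

By (II1), the lemma holds whenever $F(X,Y)\le m$.

*Case 1: $X\le2m$.* Here $1\le Y\le X\le2$. Put

$$R(x)=\ln x-(x-1)\ln2,\qquad S(x)=\tfrac14(1-1/x)(2-x).$$

The difference $R-S$ vanishes at 1 and 2, and its second derivative is $x^{-3}-x^{-2}\le0$ between them. Hence $R\ge S$ on $[1,2]$. Since $1-m\le(2-X)/2$ and $Y\le X$,

$$(1-1/Y)(1-m)\le S(X)+S(Y)\le R(X)+R(Y).$$

Therefore

$$F(X,Y)=m\,[1+(1-1/Y)(1-m)]\,e^{-R(X)-R(Y)}\le m.$$

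*Case 2: $X\ge2m$ and $m\ge\frac23$.* Put $\varepsilon=1-m\le\frac13$. Then

$$\varphi(m/X)=2^{1-X/m}\le2^{1-X}4^{-\varepsilon}.$$

By (II2), it suffices to show that $\exp[-(\ln4-\frac19)\varepsilon]\le1-\varepsilon$. The left side is convex, equals 1 at $\varepsilon=0$, and is less than $0.66$ at $\varepsilon=\frac13$. The inequality follows.

*Case 3: $X\ge2m$ and $m\le\frac23$.* In this range $F$ decreases in $X$, so we may take $X=\max\{Y,2m\}$. If this equals $2m$, Case 1 applies. It remains to treat $X=Y\ge\max\{1,2m\}$.

The function $\ln F(Y,Y)$ is continuous. Away from $Y=2$, its derivative is at most

$$(2-1/m)\ln2-|d'/d|\,[1-(1-m)d].$$

For $m\le\frac12$ this is nonpositive. For $\frac12\le m\le\frac23$, the first term is at most $\frac12\ln2<\frac38$. The subtracted term is at least $\frac1Y(1-\frac1{2Y})\ge\frac38$ when $Y<2$, and at least $\frac34\ln2$ when $Y>2$.

Thus $F(Y,Y)$ is largest at $Y=\max\{1,2m\}$. If this is $2m$, Case 1 applies. If it is 1, then $F(1,1)=\varphi(m)\le m$. ∎
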